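# PROBABILITY MATCHING IS OPTIMAL UP TO A CONSTANT FACTOR AMONG BELIEF-BASED RULES IN GAUSSIAN SEQUENTIAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian agents who decide in turn between two equally likely hypotheses, each seeing a private signal and all earlier decisions. The agents share one rule, a possibly random map from an agent's posterior to its decision. We ask which rule minimizes the expected number of mistakes among $N$ agents. For Gaussian signals with signal-to-noise ratio $s$, we determine the minimum over all measurable rules up to absolute constants, for every $s$ and $N$. Probability matching, which draws the decision from the posterior, is always within an absolute constant factor of it. For fixed $s\ge3$, the minimum is asymptotic to $\log N/(e^s-1-s)$. An explicit rule attains this value, and probability matching makes twice as many mistakes. For smaller $s$ the formula is correct within a factor of two, and for $s<\log2$ it can be beaten. For signals whose private beliefs have polynomial tails, probability matching has the optimal order among monotone rules.

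***Index Terms***— social learning, Bayesian learning, random decision making, probability matching, lower bounds

## 1. INTRODUCTION

An agent who takes the decision most likely to be right may reveal very little to its successors. With bounded signals this causes wrong herds [1, 2]. With unbounded signals the agents learn the truth [3], but slowly in the Gaussian case [4], where the expected total number of mistakes is infinite [5].

Wang and Djurić [6, 7] proposed a random map from beliefs to decisions as a remedy. In [6], they studied probability matching with Gaussian signals, analyzed its convergence, and found in simulations that its social belief overtakes that of the deterministic rule. Random maps also arise from private preferences [3, 8] and quantal response [9], and probability matching is known to help certain non-Bayesian agents learn [10].

Other remedies use more than the agent's Bayesian posterior. In [11], agents reveal binary signals with probabilities that depend on their positions, and the optimal error rate of that scheme is found. A planner's discounted problem is studied in [14]. For signals with polynomial tails, a finite expected number of mistakes can be obtained by misspecification [12] or by transfers that depend on the social belief, although a finite budget cannot restore it [13].

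In this paper, we ask how much can be gained by *any* map from beliefs to decisions, and which map is best. To our knowledge, this optimization has not been solved before. In the Gaussian model of [6], we show that no rule beats probability matching by more than an absolute constant factor, even if it is nonmonotone and tuned to the noise level and the number of agents (Theorem 1). For $s\ge3$ we find the exact asymptotic optimum and a rule that attains it (Theorem 2). For other signals, under tail conditions, we find the optimal order among monotone rules (Theorem 3).

The main work is in the lower bounds. They are specific to belief-based rules, because with Gaussian signals a policy that uses the social belief and the signal separately can keep the expected number of mistakes bounded (Section 5). This also distinguishes our results from the factor-two guarantee for Thompson sampling in Bayesian bandit models [15], which holds against all policies.

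Section 2 states the problem, and Section 3 gives the belief updates and the proposed rule. Section 4 contains the theorems and proofs. Comparisons follow in Section 5 and conclusions in Section 6.

## 2. PROBLEM STATEMENT

The hypotheses $\mathcal H_0$ and $\mathcal H_1$ are equally likely, and $\mathbb P_k,\mathbb E_k$ refer to $\mathcal H_k$. Agent $A_n$ observes the earlier decisions $\alpha_{1:n-1}$ and a signal $y_n$. The signals are conditionally i.i.d., with distinct and mutually absolutely continuous laws. Let $X_n=\log\frac{p(y_n|\mathcal H_1)}{p(y_n|\mathcal H_0)}$, and let $X$ be a generic copy.

In the *Gaussian model*, $y_n\sim\mathcal N(k\theta,\sigma_w^2)$ under $\mathcal H_k$. With $s=\theta^2/\sigma_w^2$, we have $X\sim\mathcal N(s/2,s)$ under $\mathcal H_1$ and $X\sim\mathcal N(-s/2,s)$ under $\mathcal H_0$.

Let $\ell_n$ be the log-odds of the social belief $p(\mathcal H_1|\alpha_{1:n})$, with $\ell_0=0$. The posterior log-odds of $A_n$ are $\ell_{n-1}+X_n$. A *rule* is a Borel function $g:\mathbb R\to[0,1]$, known to and used by all agents, who randomize privately and independently:

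$$p(\alpha_n=0\mid\alpha_{1:n-1},y_n)=g(\ell_{n-1}+X_n).\tag{1}$$

A rule is *monotone* if it is nonincreasing. The deterministic rule is $\mathbf 1\{x\le0\}$, and probability matching is $g_{\rm PM}(x)=1/(1+e^x)$.

Let $R^k$ be the expected number of wrong decisions of $A_1,\dots,A_N$ under $\mathcal H_k$, and put

$$R=R_N(g)=\tfrac12(R^0+R^1),\qquad R_N^*=\inf_gR_N(g).\tag{2}$$

The competing rules may thus depend on $N$ and on the signal laws. Exchanging the hypotheses replaces $g$ by its *mirror* $1-g(-x)$. In the Gaussian model, this swaps $R^0$ and $R^1$.

We write $\psi(x)=e^x-1-x$, $\Phi$ for the standard normal distribution function, $Q=1-\Phi$, and $|E|$ for Lebesgue measure. The positive constants $c,C$ may change from line to line. They are absolute in Sections 4.1–4.3. Later they may depend on the signal model, and on the rule when a fixed rule is named.

## 3. THE BELIEF UPDATES AND THE PROPOSED RULE

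At social log-odds $\ell$, decision 0 has probability $p_k(\ell)=\mathbb E_kg(\ell+X)$ under $\mathcal H_k$. By Bayes' rule, decisions 1 and 0 move $\ell$ to

$$U(\ell)=\ell+a(\ell),\quad J(\ell)=\ell-b(\ell),\qquad a=\log\frac{1-p_1}{1-p_0},\quad b=\log\frac{p_0}{p_1},\tag{3}$$

respectively. If $p_0=p_1$, we set $a=b=0$.

Let $\nu=\sum_{n=0}^{N-1}\mathbb P_1(\ell_n\in\cdot)$. Since $e^{-\ell_n}$ is the likelihood ratio of the history,

$$R^1=\int p_1\,d\nu,\qquad 2R=\int r\,d\nu,\qquad r(\ell)=p_1(\ell)+e^{-\ell}(1-p_0(\ell)).\tag{4}$$

For large $\ell$, the first term of $r$ is the cost of dissent from a right consensus, and the second is the cost of agreement with a wrong one. Probability matching makes them equal. We propose the rule

$$g^\circ(x)=\tfrac14(2+x)e^{-x},\qquad g^\circ(-x)=1-g^\circ(x),\qquad x\ge0.\tag{5}$$

It is monotone and depends on neither $s$ nor $N$. It has the same exponential decay as $g_{\rm PM}$, but dissents often enough to make the second term negligible.

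## 4. ANALYSIS

### 4.1. Two bounds for all signal models

Where $p_0(\ell)\ge p_1(\ell)$, define

$$K(\ell,y)=\begin{cases}p_1(\ell)\,(e^{y-J(\ell)}-1),&J(\ell)<y\le\ell,\\(1-p_1(\ell))(1-e^{y-U(\ell)}),&\ell<y<U(\ell),\\0,&\text{otherwise.}\end{cases}$$

Direct calculation gives

$$K(\ell,y)\le p_1(e^{y-J}-1)\mathbf 1\{J<y<U\},\qquad\int K(\ell,y)\,dy=p_1\psi(b)+(1-p_1)\psi(-a).\tag{6}$$

The next lemma rests on a discrete form of Tanaka's formula.

**Lemma 1** *Suppose that $p_0\ge p_1$ holds $\nu$-almost everywhere. Then*

$$\int K(\ell,y)\,\nu(d\ell)\le\min(1,e^y),\qquad y\in\mathbb R,\tag{7}$$

$$\int K(\ell,y)\,\nu(d\ell)\ge1-\frac{2Re^y}N,\qquad\mathbb P_1(\ell_N\le y)\le\frac{2Re^y}N,\qquad y\ge0,\tag{8}$$

$$\int_{[j,j+1]}\frac{(p_0-p_1)^2}{p_0}\,d\nu\le4,\qquad j\in\mathbb R.\tag{9}$$

*Proof:* Let $f(\ell)=\min(1,e^{y-\ell})$. Under $\mathcal H_1$, its mean after one step from $\ell$ is

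$$\min(p_1,e^{y-\ell}p_0)+\min(1-p_1,e^{y-\ell}(1-p_0))=f(\ell)-K(\ell,y).$$

Hence $\int K\,d\nu=f(0)-\mathbb E_1f(\ell_N)$, which gives (7).

The least error probability of a test based on $\alpha_{1:N}$ is $\frac12\mathbb E_1\min(1,e^{-\ell_N})$. Each $\alpha_n$ is such a test, so this quantity is at most $R/N$. Thus $\mathbb E_1f(\ell_N)\le2Re^y/N$ for $y\ge0$, which gives (8).

For $y\le\ell$, we have $K(\ell,y)\ge(p_0-p_1-(\ell-y)p_0)_+$. The integral of this bound over $[\ell-1,\ell]$ is $(p_0-p_1)^2/(2p_0)$. Integrating (7) over $[j-1,j+1]$ gives (9). $\square$

**Lemma 2** *Let $\Lambda=e^{-X}$ and $\chi(\ell)=\mathbb E_1\frac{(\Lambda-1)^2}{1+e^{-\ell}\Lambda}$, a positive increasing function. Under $g_{\rm PM}$, we have $1-p_0=e^\ell p_1$ and $e^b-1\ge\chi$. For every integer $L\ge0$, the expected number of mistakes made at social log-odds $\ell\ge0$ is at most*

$$4\sum_{j=0}^{L-1}\ \sup_{[j,j+1]}\frac{e^b}{(e^b-1)^2}+Ne^{-L}.\tag{10}$$

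*Proof:* We have $p_1=\mathbb E_1\frac{\Lambda}{e^\ell+\Lambda}$, $p_0=\mathbb E_1\frac{\Lambda^2}{e^\ell+\Lambda}$ and $\mathbb E_1\Lambda=1$. These give $1-p_0=e^\ell p_1$ and $p_0-p_1=\chi/(1+e^\ell)$. Jensen's inequality gives $p_1\le1/(1+e^\ell)$, so $e^b-1\ge\chi$.

Since $r=2p_1$, the number to be bounded is $\int_{\ell\ge0}p_1\,d\nu$. For $\ell\ge L$, use $p_1\le e^{-\ell}$. Elsewhere, use (9) and $p_1=\frac{(p_0-p_1)^2}{p_0}\cdot\frac{e^b}{(e^b-1)^2}$. $\square$

Mistakes made at $\ell\le0$ are bounded by exchanging the hypotheses.

### 4.2. Arbitrary rules in the Gaussian model

Sections 4.2–4.4 concern the Gaussian model, in which $p_0(\ell)=p_1(\ell-s)$. If $g=0$ or $g=1$ almost everywhere, then $R=N/2$. Otherwise $0<p_1<1$, and $v=\log\frac{1-p_1}{p_1}$ satisfies

$$a(\ell)+b(\ell)=v(\ell)-v(\ell-s).\tag{11}$$

By the Neyman–Pearson lemma, $z=\Phi^{-1}(1-p_1)$ is $s^{-1/2}$-Lipschitz in $\ell$. Standard normal tail bounds give $|dv/dz|\le C(1+|z|)$ and $z^2\le2|v|$. Therefore

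$$|v(x')-v(x)|\le C\Big(s+\sqrt{s(1+|v(x)|)}\Big)\quad\text{if }|x'-x|\le s.\tag{12}$$

For the mirror rule, $v(\ell)$ becomes $-v(-\ell-s)$.

The next lemma lets us handle nonmonotone rules. It combines the posterior monotonicity of [14] with the confounding beliefs of [3].

**Lemma 3** *If $R<\frac N2Q(\sqrt s/2)$, then $U$ and $J$ are strictly increasing. Moreover, both map into itself an open interval $I\ni0$ on which $p_0>p_1$.*

*Proof:* Let $f_0$ be the density of $X$ under $\mathcal H_0$. Then $e^{J(\ell)}$ is the mean of $e^x$ under the density proportional to $g(x)f_0(x)e^{x\ell/s}$. This is a nondegenerate exponential family in $\ell$, so $J$ is strictly increasing. The same argument with $1-g$ applies to $U$.

If $p_0(0)=p_1(0)$, the belief never moves and $R=N/2$. So let $I$ be the component of $\{p_0\ne p_1\}$ containing 0. Its finite endpoints are fixed by $U$ and $J$, and hence both maps preserve $I$.

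Suppose that $p_0<p_1$ on $I$. Passing to the mirror if necessary, assume $p_1(-s/2)\ge1/2$. The Lipschitz bound gives $p_1\ge Q(\sqrt s/2)$ on $[-s,0]$. This extends to $I\cap[0,\infty)$, because $p_1(\ell)>p_1(\ell-s)$ there. On $I\cap(-\infty,0)$ we have $r>1$. Thus $r\ge Q(\sqrt s/2)$ on $I$, and (4) contradicts the assumption. $\square$

Assume now the hypothesis of Lemma 3. Fix $\eta\in(0,1/2]$ and define

$$v_*(m)=\min_{[m-s,m]}v,\qquad a_0=\log(1+e^{-v_*(0)}),\qquad L=\log\frac{\eta N}{2R},\qquad T=L-a_0.\tag{13}$$

Suppose that $T>0$. By (8) at $y=L$, some $\ell\in I$ has $U(\ell)>L$, so $[0,L]\subset I$. Since $v(\ell)>v(\ell-s)$ on $I$, the function $v_*$ is nondecreasing on $I$. Consequently,

$$v\ge-a_0\ \text{ on }[-s,L],\qquad a\le a_0\ \text{ on }[0,L],\qquad\int_0^Ta\le sa_0.\tag{14}$$

The last bound follows by telescoping $a(m)=\log(1-p_1(m))-\log(1-p_1(m-s))$. If $v(-s/2)\ge0$, the Lipschitz bound also gives $a_0\le-\log Q(\sqrt s/2)\le C(1+s)$.

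Let $M$ be the image of $p_1\,d\nu$ under $J$. It records where the social belief lands after mistakes, and its mass is $R^1\le2R$. Put

$$D_M(x,y)=\int_{(x,y)}(e^{y-j}-1)\,M(dj).$$

This quantity is nonincreasing in $x$ and nondecreasing in $y$.

**Lemma 4** *In this setting, every $m\in[0,T]$ satisfies*

$$D_M(J(m),U(m))\ge1-\eta,\qquad v_*(m)\le U(m)+\log(4R).\tag{15}$$

*If $a\le A$ and $b\le B$ on a Borel set $E\subset[0,T]$, then $|E|\le4R\psi(A+B)$. If also $v_*\ge L+h$ on $E$, then $|E|\le4Re^{-h}\psi(A+B)$.*

*Proof:* Take $y=U(m)\in[0,L]$. By (8), $\int K(\ell,y)\,d\nu\ge1-\eta$. Only points with $U(\ell)>U(m)$ contribute, and these have $\ell>m$ and $J(m)<J(\ell)<y$. Now (6) gives the first claim. Next,

$$p_1(\ell)=e^{-\ell}(1-p_0(\ell))\,e^{J(\ell)-v(\ell-s)}\le r(\ell)e^{J(\ell)-v_*(\ell)}.\tag{16}$$

So the contributing points have $K(\ell,y)\le r(\ell)e^{y-v_*(m)}$, and integration gives the second claim.

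On $E$ we have $D_M(m-B,m+A)\ge1/2$, whereas

$$\int_{\mathbb R}D_M(m-B,m+A)\,dm=M(\mathbb R)\,\psi(A+B).$$

This gives the first bound on $|E|$. For the second, all contributing points lie in $\{v_*\ge L+h,\ J<L\}$. Repeat the argument with $\nu$ restricted to that set, where $p_1\le e^{-h}r$ by (16). $\square$

If moreover $L\ge1$ and $R\le L^2$, then (14) and (15) give $-a_0\le v_*\le L+C\sqrt L$ on $[0,T]$. By (11) and (12),

$$\int_0^T(a+b)=\int_{T-s}^Tv-\int_{-s}^0v\le sT+Cs\Big(a_0+s+\sqrt{(1+s)L}\Big).\tag{17}$$

Thus, under any good rule, the two possible next log-odds are on average at most about $s$ apart.

### 4.3. Optimality for every noise level and number of agents

**Theorem 1** *There are absolute constants $c,C>0$ such that, in the Gaussian model, for all $s>0$ and $N\ge1$,*

$$c\,\Gamma\le R_N^*\le R_N(g_{\rm PM})\le C\,\Gamma,\qquad\Gamma=Q(\sqrt s/2)+\frac{\log(1+N\psi(s))}{\psi(s)}.\tag{18}$$

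*Proof:* In this proof, $\psi$ and $Q$ without arguments denote $\psi(s)$ and $Q(\sqrt s/2)$.

*Upper bound.* Apply Lemma 2 with $L=\lfloor\log(1+N\psi)\rfloor$. Then $Ne^{-L}\le eN/(1+N\psi)\le e\Gamma$. Also,

$$\chi(0)\ge\mathbb E_1(\sqrt\Lambda-1)^2=2(1-e^{-s/8}).$$

For $s\le1$, each summand in (10) is therefore at most $C/s^2\le C/\psi$, as required.

For $s\ge1$, each summand is at most $C\sup e^{-b}$. The function $p_1$ is a convolution of log-concave functions, so it is log-concave and $b$ is nondecreasing. From $p_0(s/2)=1/2$ and $p_1=e^{-\ell}(1-p_0)$, we get $b(s/2)=s/2$ and $b(3s/2)\ge s-\log2$. The density of $X$ under $\mathcal H_1$ is at most $(2\pi s)^{-1/2}e^{x/2-s/8}$. Hence, for $0\le\ell\le s/2$,

$$e^{-b(\ell)}\le2p_1(\ell)\le Cs^{-1/2}e^{-s/8}e^{-\ell/2}\le CQe^{-\ell/2}.$$

The sum in (10) is thus at most $C(Q+se^{-s/2}+Le^{-s})\le C\Gamma$.

*Lower bound.* Fix any rule. The first agent alone gives $R\ge Q$. Since $\Gamma\le CNQ$, we may assume the hypothesis of Lemma 3. Passing to the mirror if necessary, assume $v(-s/2)\ge0$, so that $a_0\le C(1+s)$. Take $\eta=1/2$ in (13). It suffices to prove

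$$L\le C+CR\psi.\tag{19}$$

Indeed, (19) gives $N\psi=4R\psi e^L\le CR\psi e^{CR\psi}$, and hence $\log(1+N\psi)\le CR\psi$.

Suppose first that $s\ge1$, and let $C_1$ be a large absolute constant. If $L\le C_1s^3$, then (19) follows from $R\ge Q$. If $R\ge L$, it is immediate. Otherwise $T\ge L/2$, and (17) gives $\int_0^Tb\le(s+1)T$. By (14), the subset of $[0,T]$ where $a>1$ has measure at most $Cs^2$. Lemma 4 then gives

$$T\le\int_0^T(s+2-b)_+=\int_0^{s+2}\big|\{m\in[0,T]:b(m)\le B\}\big|\,dB\le Cs^3+4Re^{s+3}.$$

For $C_1$ large enough, this proves (19).

Suppose now that $s\le1$. We may assume that $L\ge1$ and $T\ge L/2$. Partition $[0,T]$ into the intervals $E_0=\{v_*<2L\}$ and $E_j=\{(j+1)L\le v_*<(j+2)L\}$, $j\ge1$. By (11), (12) and (14), there is an absolute $C_2$ with

$$\sup_{E_j}(a+b)\le C_2\sqrt{(j+1)L},\qquad\int_{E_j}(a+b)\le C_2s(j+1)L.$$

Put $d_j=\min\{8C_2s(j+1)^3,\ C_2\sqrt{(j+1)L}\}$. The part of $E_j$ where $a+b>d_j$ has measure at most $L/(8(j+1)^2)$, and these bounds sum to less than $L/4$. By Lemma 4, the rest of $E_j$ has measure at most

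$$4Re^{-jL}\psi(2d_j)\le8Rd_j^2e^{2d_j-jL}\le CRs^2(j+1)^6e^{-j/2}.$$

Here we used $d_0\le8C_2$, and $2d_j\le jL/2+C$ for $j\ge1$. Summation gives $L/4\le CRs^2$, which proves (19). $\square$

### 4.4. The exact constant

We need an inequality saying that evenly spread mistakes are the cheapest way to satisfy (15) when the intervals are long enough. For periodic functions, $\langle\cdot\rangle$ denotes the mean over a period, and $\|f\|^2=\langle f^2\rangle$.

**Lemma 5** *Let $M$ be a periodic measure on $\mathbb R$ with mass $\mu\in(0,\infty)$ per unit length. Define $d(x)>0$ by $D_M(x,x+d(x))=1$, and suppose that $\langle d\rangle\le\sigma$. Then $\mu\psi(\sigma)\ge1/2$. If $\sigma\ge3$, then $\mu\psi(\sigma)\ge1$.*

*Proof:* The function $D_M(x,x+\beta)=\int_{j>x}(e^\beta e^{x-j}-1)_+M(dj)$ is convex in $e^\beta$, vanishes at $\beta=0$, and is unbounded. Its mean over $x$ is $\mu\psi(\beta)$. In particular, $d$ is well defined. It is bounded and periodic, and $x+d(x)$ is nondecreasing.

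Take $\beta=\sigma+1-e^{-\sigma}\le2\sigma$. When $d(x)\le\beta$, convexity and the tangent to $1/(e^d-1)$ at $\sigma$ give

$$\frac{D_M(x,x+\beta)}{e^\beta-1}\ge\frac1{e^{d(x)}-1}\ge\frac{\beta-d(x)}{(\beta-\sigma)(e^\sigma-1)}.$$

The outer inequality is trivial when $d(x)>\beta$. Averaging gives $\mu f(\beta)\ge1/(e^\sigma-1)$, where $f(x)=\psi(x)/(e^x-1)$. The function $f$ is concave with $f(0)=0$, so $f(\beta)\le2f(\sigma)$. This proves the first claim.

Now let $\sigma\ge3$ and $t(x)=\psi(\sigma)\int_{j>x}e^{x-j}M(dj)$. This function is bounded away from 0 and $\infty$, and $\langle t\rangle=\mu\psi(\sigma)$. By Fubini's theorem, the definition of $d$ reads

$$t(x)e^{d(x)}=\psi(\sigma)+t(x)+\int_x^{x+d(x)}t.\tag{20}$$

Set $\delta=d-\sigma$, $\epsilon=\min(\delta,1)$, $\omega=\min(t-1,1)$, and

$$u(x)=e^{-\sigma}\Big(\epsilon(x)+\omega(x)+\int_x^{x+\sigma+\epsilon(x)}\omega\Big).$$

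Since $\omega\ge-1$, we have $u\ge-(1+\sigma)e^{-\sigma}\ge-0.2$. On that range, $\log(1+u)\ge u-0.6u^2$ and $|\log(1+u)|\le1.12|u|$. By (20),

$$S=\delta+\log t-\log(1+u)\ge0.$$

With $\phi=t-1-\log t$ and $G=\langle S+\phi\rangle^{1/2}$, we obtain

$$\langle\delta\rangle+\langle t-1\rangle=G^2+\langle\log(1+u)\rangle\ge G^2+\langle u\rangle-0.6\|u\|^2.\tag{21}$$

We first bound the fluctuations by $G$. The elementary inequality $\phi\ge0.3\omega^2+\frac12(t-2)_+$ gives $\|\omega\|^2\le\frac{10}3G^2$ and $\langle(t-2)_+\rangle\le2G^2$. Let $q(x)=x^2$ for $x\le1$ and $q(x)=2x-1$ for $x\ge1$, and put

$$W^2=\langle q(\delta)\rangle=\|\epsilon\|^2+2\langle(\delta-1)_+\rangle.$$

The function $\sqrt q$ is subadditive. Also $q(x)\le x^2$, $q(S)\le2S$, and $q(x)\le3(e^{-x}-1+x)$, so that $q(-\log t)\le3\phi$. Minkowski's inequality, applied to $\delta=S-\log t+\log(1+u)$ and to the definition of $u$, gives

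$$W\le\sqrt5\,G+1.12\|u\|,\qquad\|u\|\le e^{-\sigma}\big(\|\epsilon\|+(\sigma+2)\|\omega\|\big)\le0.05W+0.46G.$$

Hence $W\le3G$ and $\|u\|\le0.61G$.

We next bound $\langle u\rangle$. The map $x\mapsto x+\epsilon(x)$ is nondecreasing. So the region between its graph and the diagonal has horizontal and vertical sections that are intervals ending on the diagonal. Let $\tilde\epsilon(y)$ be the signed length of the horizontal section at height $y$. Integrating $|y-x|$ over the region in both orders gives $\|\tilde\epsilon\|=\|\epsilon\|$. By Fubini's theorem, the mean of $\int_{x+\sigma}^{x+\sigma+\epsilon(x)}\omega$ is

$$\langle\omega(\cdot+\sigma)\,\tilde\epsilon\rangle\ge-\tfrac12(\|\omega\|^2+\|\epsilon\|^2).$$

Therefore

$$e^\sigma\langle u\rangle\ge\langle\delta\rangle+(1+\sigma)\langle t-1\rangle-\tfrac12(W^2+\|\omega\|^2)-(1+\sigma)\langle(t-2)_+\rangle.$$

Substitution in (21) yields

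$$(1-e^{-\sigma})\langle\delta\rangle+\big(1-(1+\sigma)e^{-\sigma}\big)\langle t-1\rangle\ge(1-0.31-0.40-0.23)G^2\ge0.$$

As $\langle\delta\rangle\le0$, we conclude that $\langle t\rangle\ge1$. $\square$

**Theorem 2** *In the Gaussian model, fix $s>0$ and let $N\to\infty$.*

*(a) $R_N(g^\circ)\sim\log N/\psi(s)$ and $R_N(g_{\rm PM})\sim2\log N/\psi(s)$.*

*(b) $\liminf\psi(s)R_N^*/\log N\ge1/2$. If $s\ge3$, then*

$$R_N^*\sim\frac{\log N}{e^s-1-s}.\tag{22}$$

*(c) If $s<\log2$, then $\limsup\psi(s)R_N^*/\log N<1$.*

*Proof of (a):* For later use, we include all strictly decreasing rules with $g(-x)=1-g(x)$ and $g(x)=g^\circ(x)h(x)/h(0)$ for $x\ge0$, where $h$ is a positive periodic trigonometric polynomial. Let $H(\ell)=\mathbb E_0h(\ell+X)$. As $\ell\to\infty$,

$$e^\ell p_1(\ell)=\mathbb E_0[e^{\ell+X}g(\ell+X)]=\frac{\ell H(\ell)}{4h(0)}+O(1).$$

Hence $r/p_1\to1$ and

$$b(\ell)=s+\log H(\ell-s)-\log H(\ell)+o(1).\tag{23}$$

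For $g_{\rm PM}$ we have instead $e^\ell p_1\to1$, $b\to s$ and $r/p_1=2$.

For all these rules $p_0>p_1$ everywhere. By (9), each compact set has $\nu$-measure $O(1)$, uniformly in $N$. By symmetry, $R=\int_{\ell\ge0}r\,d\nu+O(1)$. Put $L_\pm=\log N\pm2\log\log N$. The points $\ell>L_+$ contribute $o(1)$ to this integral.

Let $\gamma\ge0$ be bounded and periodic, with

$$\liminf_{\ell\to\infty}\int_{J(\ell)}^\ell(e^{y-J(\ell)}-1)\gamma(y)\,dy\ge1.\tag{24}$$

Multiplying (7) by $\gamma(y)$ and integrating over $y\le L_+$ gives

$$\int_{\ell\ge0}p_1\,d\nu\le(\langle\gamma\rangle+o(1))\log N.\tag{25}$$

For $g^\circ$ and $g_{\rm PM}$, the choice $\gamma=1/\psi(s)$ proves the upper bounds.

For the matching lower bounds, integrate the first inequality of (8) over $[0,L_-]$. The right side gives $(1-o(1))\log N$. Since $a(\ell)=b(-\ell)$ is bounded for $\ell\le0$, only points $\ell\ge-C$ contribute to the left side. By (6), $\int K\,dy=(\psi(s)+o(1))p_1$ as $\ell\to\infty$. Thus $\int_{\ell\ge0}p_1\,d\nu\ge(1-o(1))\log N/\psi(s)$.

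*Proof of (b):* For each $N$, choose a rule with $R\le R_N^*+1=O(\log N)$. Lemma 3 applies for large $N$. Take $\eta=1/\log N$ in (13), so that $L\sim\log N$.

Either the rule or its mirror has $v(-s/2)\ge0$, and hence $a_0=O(1)$. For that rule, (12), (14) and (15) at $m=0$ give $|v|=O(\log L)$ on $[-s,0]$. This bound is invariant under mirroring, so both rules have $a_0=O(\log L)$. For either one, $T\sim\log N$, and (12), (14), (15) and (17) give

$$\int_0^Tb\le sT+O(\sqrt T),\qquad\int_0^Ta=O(\log T),\qquad\sup_{[0,T]}(a+b)\le\rho:=C\sqrt T.$$

Define $M'$ by extending $M|_{[0,T)}/(1-\eta)$ with period $T$, and adding Lebesgue measure on the points within $3\rho$ of $T\mathbb Z$. Its mass per period is at most $R^1/(1-\eta)+6\rho$. Let $d$ be its function from Lemma 5, and let $w(y)=|\{x<y:D_{M'}(x,y)<1\}|$. By Fubini's theorem, $\langle d\rangle=\langle w\rangle$.

Within $2\rho$ of $T\mathbb Z$ we have $w\le2$, because $\psi(2)>1$. For $m\in[\rho,T-\rho]$ and $y\ge U(m)$, (15) gives $w(y)\le y-J(m)$. Now let $y\in[2\rho,T-2\rho]$ and $\zeta=T^{-1/4}$. Taking $m=y-\rho$ gives $w(y)\le2\rho$. Taking $m=y-\zeta$ gives $w(y)\le\zeta+b(y-\zeta)$ whenever $a(y-\zeta)\le\zeta$. This last condition fails on a set of measure $O(\zeta^{-1}\log T)$. Hence

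$$T\langle d\rangle\le8\rho+\zeta T+\int_0^Tb+O(\rho\zeta^{-1}\log T)\le(s+o(1))T.$$

Apply Lemma 5 with $\sigma=\max(s,\langle d\rangle)\to s$. It gives $R^1\ge(\frac12-o(1))\log N/\psi(s)$, with $\frac12$ replaced by 1 if $s\ge3$. The mirror rule gives the same bound for $R^0$. Together with (a), this proves (b).

*Proof of (c):* We perturb $g^\circ$ periodically. Let $t(y)=1+\tau\cos ky$ and $\gamma=(t+t')/\psi(s)$, which is positive for small $\tau$ and has mean $1/\psi(s)$. Then

$$Z(\ell,d):=\psi(s)\int_{\ell-d}^\ell(e^{y-\ell+d}-1)\gamma(y)\,dy=t(\ell)(e^d-1)-\int_{\ell-d}^\ell t.$$

At $\tau=0$ and $d=s$, we have $\partial_dZ=e^s-1>0$. By the implicit function theorem, the solution of $Z=\psi(s)$ is, uniformly in $\ell$,

$$d(\ell)=s+\tau d_1(\ell)+\tau^2(\kappa+d_2(\ell))+O(\tau^3),$$

where

$$(e^s-1)d_1=\int_{\ell-s}^\ell\cos ky\,dy-(e^s-1)\cos k\ell,$$

$$(e^s-1)(\kappa+d_2)=d_1\big(\cos k(\ell-s)-e^s\cos k\ell\big)-\tfrac12e^sd_1^2.$$

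Here $d_1$ and $d_2$ are sinusoids of frequencies $k$ and $2k$, and the constant $\kappa$ is continuous in $k$. At $k=2\pi/s$, we get $d_1=-\cos k\ell$ and

$$\kappa=\frac{e^s-2}{4(e^s-1)}<0.$$

Fix a nearby $k$ with $\kappa<0$ and $ks\notin\pi\mathbb Z$. There are then sinusoids $H_i$ with $H_i(\ell-s)-H_i(\ell)=d_i(\ell)$. Put $H=1+\tau H_1+\tau^2(H_2+H_1^2/2)$, so that $\log H=\tau H_1+\tau^2H_2+O(\tau^3)$.

Gaussian convolution multiplies each frequency by a nonzero constant. So $H(\ell)=\mathbb E_0h(\ell+X)$ for a trigonometric polynomial $h$ with $h=1+O(\tau)$ and $h'=O(\tau)$. The corresponding rule is strictly decreasing for small $\tau$, because $(\log g^\circ)'\le-1/2$ on $[0,\infty)$. By (23),

$$b(\ell)=d(\ell)+|\kappa|\tau^2+O(\tau^3)+o(1).$$

For small fixed $\tau$, therefore, $\gamma/(1+c)$ satisfies (24) for some $c>0$. Now (25) proves (c). $\square$

### 4.5. Other signal models

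Monotone rules include those of agents who compare their posteriors with i.i.d. private thresholds. The next theorem therefore also limits the benefit of diverse preferences.

**Theorem 3** *Consider any signal model of Section 2, and let $N\to\infty$.*

*(a) $R_N(g_{\rm PM})=O(\log N)$.*

*(b) Suppose that $\mathbb E_1X<\infty$ and $\mathbb P_0(X\le-x)=O(e^{-\lambda x})$ as $x\to\infty$. Uniformly over monotone rules, $R_N(g)\ge c\log N$ if $\lambda>1$, and $R_N(g)\ge c\log\log N$ if $\lambda=1$.*

*(c) Suppose that $\mathbb P_0(X\le-x)=\Theta(e^{-\lambda_0x})$ and $\mathbb P_1(X\ge x)=\Theta(e^{-\lambda_1x})$ with $\lambda_0,\lambda_1>0$, and let $\lambda=\max(\lambda_0,\lambda_1)$. Then $R_N(g_{\rm PM})$ and the infimum of $R_N$ over monotone rules both have order $1$, $\log\log N$ or $\log N$, according as $\lambda<1$, $\lambda=1$ or $\lambda>1$.*

*Proof:* Part (a) follows from Lemma 2 with $L=\lceil\log N\rceil$, since $\chi(0)>0$.

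For (b), let $g$ be monotone, so that $p_0\ge p_1$. We may assume that $R\le\sqrt N$, and then $L=\log(N/(4R))\ge\frac12\log N-\log4$. Put

$$V(y)=1+\lambda\int_0^{\max(y,0)}g(x)e^{\lambda x}\,dx.$$

Choose $A\ge1$ with $\mathbb P_0(-X\ge x)\le Ae^{-\lambda x}$ for all $x$. Under $\mathcal H_0$, $-X$ is stochastically dominated by a variable with density $A\lambda e^{-\lambda z}$ on $z>\lambda^{-1}\log A$. Monotonicity of $g$ gives

$$p_0(\ell)\le Ae^{-\lambda\ell}V(\ell),\qquad p_1(\ell)\ge\mathbb P_1(X\le0)\,g(\ell)\ge c\,g(\ell).\tag{26}$$

Define $\gamma(y)=V'(y)/V(y)+\min\{1,e^{(\lambda-1)y}/V(y)\}$ on $[0,L]$, and $\gamma=0$ elsewhere. Since $V(y)\ge g(y)e^{\lambda y}$, we have $\gamma\le\lambda+1$. We claim that

$$(1-p_1(\ell))\int_\ell^{U(\ell)}\gamma\le Cr(\ell).\tag{27}$$

This is trivial if $p_0\in\{0,1\}$. If $0<p_0\le1/2$, then $a\le2p_0\le1$. On $[\ell,U(\ell)]$, (26) gives $\gamma\le C(g(\ell)+e^{-\ell})/p_0\le Cr/p_0$, and (27) follows. If $1/2<p_0<1$, absolute continuity gives $r\ge p_1\ge c$. Also $(1-p_1)a-p_1b$ is the Kullback–Leibler divergence of one decision, which is at most $\mathbb E_1X$. Thus $(1-p_1)a\le\mathbb E_1X+1$, and (27) follows again.

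By (8), $\mathbb P_1(\ell_N>L)\ge1/2$. On this event, the upward steps cover $[0,L]$. Integrating (27) against $\nu$ gives

$$CR\ge\int_0^L\gamma\ge\log V(L)+\int_0^L\min\Big\{1,\frac{e^{(\lambda-1)y}}{V(L)}\Big\}dy.$$

Whatever the value of $V(L)\ge1$, the right side is at least $\min(1,\lambda-1)L$ if $\lambda>1$, and at least $\log L$ if $\lambda=1$. This proves (b).

In (c), both Kullback–Leibler divergences are finite. The lower bounds follow from the first agent's error and from (b), with the hypotheses exchanged if needed. For the upper bounds, note that for $\ell\ge\log2$,

$$\chi(\ell)\ge\tfrac18\mathbb E_0[\min(\Lambda,e^\ell);\Lambda\ge2]\ge\tfrac18\int_2^{e^\ell}\mathbb P_0(\Lambda\ge u)\,du.$$

So $\chi$ grows at least exponentially if $\lambda_0<1$, and at least linearly if $\lambda_0=1$. Lemma 2 with $L=\lceil\log N\rceil$, applied on both sides of zero, completes the proof. $\square$

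## 5. COMPARISONS WITH OTHER POLICIES

We give two analytical comparisons in the Gaussian model, with $s$ fixed.

First, consider rules that are more decisive than probability matching. Fix a rule and take $\eta=1/2$ in (13). Either $R\ge cN$, or (15) gives $v_*(T)\le\log N$ with $T=\log(N/R)-O(1)$. The logit rule $1/(1+e^{\beta x})$ has $v(\ell)\ge\beta\ell-O(1)$ as $\ell\to\infty$. Hence

$$R_N\ge cN^{1-1/\beta}\quad\text{for every }\beta>1.$$

Any increase in slope beyond that of probability matching thus turns a logarithmic loss into a polynomial one. The deterministic rule has $v(\ell)\sim\ell^2/(2s)$, so $R_N=N^{1-o(1)}$. This is consistent with the slow learning found in [4, 5] and with the simulations in [6].

Second, suppose that agents may use $\ell$ and $X$ separately. For $\ell\ge0$, let them decide 0 exactly when $X<-s/2-\sqrt{s\ell}$, and let them act symmetrically for $\ell<0$. For $\ell\ge0$, this gives $p_0=Q(\sqrt\ell)$ and $p_1/p_0\le e^{-\sqrt{s\ell}-s/2}$. Therefore

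$$\frac{r\,p_0}{(p_0-p_1)^2}\le C\Big(e^{-\sqrt{s\ell}}+\frac{e^{-\ell}}{Q(\sqrt\ell)}\Big).$$

The suprema of the right side over the intervals $[j,j+1]$ are summable. Lemma 1 uses only the updates (3), so (9) gives $R_N=O(1)$. Related policies for polynomial tails appear in [12, 13]. The logarithmic loss in Theorems 1 and 2 is therefore the price of using one rule that depends on the posterior alone.

## 6. CONCLUSION

We optimized the common map from beliefs to decisions in sequential Bayesian learning with two equally likely hypotheses. With Gaussian signals, probability matching is within an absolute constant factor of the best measurable rule, for every noise level and number of agents. At a fixed noise level, the asymptotic factor is at most four. For $s\ge3$ it is exactly two, and the rule (5) is asymptotically optimal. The exact optimal constant for $s<3$ remains open, and Theorem 2(c) shows that (22) cannot hold on that whole range. For non-Gaussian signals, our lower bounds cover monotone rules only.

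## 7. REFERENCES

[1] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, no. 3, pp. 797–817, 1992.

[2] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, no. 5, pp. 992–1026, 1992.

[3] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, no. 2, pp. 371–398, 2000.

[4] W. Hann-Caruthers, V. V. Martynov, and O. Tamuz, "The speed of sequential asymptotic learning," *Journal of Economic Theory*, vol. 173, pp. 383–409, 2018.

[5] D. Rosenberg and N. Vieille, "On the efficiency of social learning," *Econometrica*, vol. 87, no. 6, pp. 2141–2168, 2019.

[6] Y. Wang and P. M. Djurić, "Sequential Bayesian learning in linear networks with random decision making," in *Proc. IEEE ICASSP*, 2014.

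[7] Y. Wang and P. M. Djurić, "Social learning with Bayesian agents and random decision making," *IEEE Transactions on Signal Processing*, vol. 63, no. 12, 2015.

[8] J. K. Goeree, T. R. Palfrey, and B. W. Rogers, "Social learning with private and common values," *Economic Theory*, vol. 28, pp. 245–264, 2006.

[9] J. K. Goeree, T. R. Palfrey, B. W. Rogers, and R. D. McKelvey, "Self-correcting information cascades," *Review of Economic Studies*, vol. 74, no. 3, pp. 733–762, 2007.

[10] I. Arieli, Y. Babichenko, and M. Mueller-Frank, "Sequential naive learning," arXiv:2101.02897, 2021.

[11] Y. Peres, M. Z. Rácz, A. Sly, and I. Stuhl, "How fragile are information cascades?," *Annals of Applied Probability*, vol. 30, no. 6, pp. 2796–2814, 2020.

[12] I. Arieli, Y. Babichenko, S. Müller, F. Pourbabaee, and O. Tamuz, "The hazards and benefits of condescension in social learning," arXiv:2301.11237, 2023.

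[13] F. Brandl, W. Huang, and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812, 2026.

[14] L. Smith, P. N. Sørensen, and J. Tian, "Informational herding, optimal experimentation, and contrarianism," *Review of Economic Studies*, vol. 88, no. 5, 2021.

[15] M. Sellke and G. Valiant, "Thompson sampling is 2-competitive for mistakes," arXiv:2607.12389, 2026.
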